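# The Trajectory Complexity of Gaussian Policy Gradient Methods: A Threshold at Horizon Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many trajectories are needed to find an $\epsilon$-stationary linear Gaussian policy that is no worse than the initial policy. With horizon $H$ and at least polylogarithmically many parameters $d$, the answer is $\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\}$ for $H=1$, $\min\{d\epsilon^{-2},\epsilon^{-3}\}$ for $H=2$, and $H^{3/2}\epsilon^{-3}$ for every $H\ge3$. The lower bounds hold for learners that observe whole trajectories, act arbitrarily and reuse all their data. Hence the $\epsilon^{-3}$ rate of recursive momentum (STORM-PG) is optimal among all algorithms once an episode contains three actions. For shorter episodes, a warm start with annealed exploration attains the faster optimal rates. When the horizon is at least polylogarithmic, the lower bound holds for stationarity alone, and the discounted complexity is $\tilde\Theta((1-\gamma)^{-9/2}\epsilon^{-3})$.

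## 1 Introduction

Policy gradient methods maximize the expected return of a parameterized policy from sampled trajectories. The objective is nonconcave, so the usual goal is a parameter whose gradient has norm at most $\epsilon$. REINFORCE (Williams, 1992) finds one with $O(\epsilon^{-4})$ trajectories. Variance reduction, brought to this setting by Papini et al. (2018), lowers the cost to $O(\epsilon^{-3})$ (Shen et al., 2019; Xu et al., 2020). Yuan et al. (2020) reach the same rate in a single loop with STORM-PG, which builds on Cutkosky and Orabona (2019). They call the rate sharp and leave a lower bound as future work.

The evidence for sharpness comes from oracle models. Arjevani et al. (2023) prove an $\Omega(\epsilon^{-3})$ bound for stochastic gradient oracles. Paczolay et al. (2026) transfer it to a black-box policy model that hides states and actions, and note that it does not cover ordinary interaction with an MDP. Cesani et al. (2026) give a two-point lower bound for a different goal, global suboptimality.

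The distinction between the two models matters. Through importance sampling, one trajectory is informative about many policies. Montenegro et al. (2026) use this to obtain $\tilde O(\epsilon^{-2})$ in fixed dimension when the importance weights have uniformly bounded variance.

The example that motivates STORM-PG is the linear Gaussian policy, whose importance weights do not have uniformly bounded variance. It therefore falls outside both the oracle lower bounds and the faster upper bound. We determine the complexity of this policy class.

**Our Contributions.** Table 1 lists our results.

- We prove lower bounds in the standard interaction protocol, with no restriction on exploration, memory or computation. The $\epsilon^{-3}$ barrier appears at $H=3$ in polylogarithmic dimension, and at $H=1$ in dimension $\epsilon^{-2}$.
- For $H\le2$ we give a matching algorithm, which breaks this barrier in moderate dimension with no assumption on importance weights.
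- We obtain the optimal dependence on the horizon and on the discount factor.

| Result | Trajectories | Setting |
|---|---|---|
| Xu et al. (2020), Yuan et al. (2020) | $O(\epsilon^{-3})$ | bounded weight variance |
| Montenegro et al. (2026) | $\tilde O(\epsilon^{-2})$ | bounded weight variance, fixed $d$ |
| Paczolay et al. (2026) | $O(\epsilon^{-3})$ | no weight assumption |
| Paczolay et al. (2026) | $\Omega(\epsilon^{-3})$ | black-box feedback |
| This paper | $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ | Gaussian, $H=1$ |
| This paper | $\tilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-3}\})$ | Gaussian, $H=2$ |
| This paper | $\tilde\Theta(H^{3/2}\epsilon^{-3})$ | Gaussian, $H\ge3$ |

*Table 1: Known and new bounds. The last three rows use Definition 2.*

Several ingredients have precedents. Our warm start follows the variational principle of Borwein and Preiss (1987) and recursive regularization (Allen-Zhu, 2018). Controlling importance weights by short steps is due to Zhang et al. (2021) and Barakat et al. (2023). Hidden chains and paths are standard in stationarity lower bounds (Vavasis, 1993; Carmon et al., 2020). Our rewards are a localized form of Fourier ridge representations (Barron, 1993; Rahimi and Recht, 2007), and one step of the information bound resembles the leftover hash lemma.

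**Notational Conventions.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letters $C,C_0,C_1,c_0$ denote absolute positive constants, and $Z$ is a standard normal variable. Throughout, $\epsilon\in(0,1)$ and $\lambda=\lceil\ln(H/\epsilon)\rceil$. Tildes hide fixed powers of $\lambda$. A quantity is *negligible* if it is $e^{-\Omega(\lambda^2)}$. It remains so after multiplication by $e^{O(\lambda)}$.

**Organization.** Section 2 gives the background, Section 3 the algorithm, and Section 4 the complexity measure. Section 5 states the lemmas and main results, and Section 6 proves the main results. Section 7 concludes. The lemmas are proved in Appendix A.

## 2 Policy Gradient Preliminaries

### 2.1 Gaussian Policy

Consider an episodic MDP with horizon $H$, a measurable state space, real actions and possibly random rewards. A trajectory $\tau$ has return $R(\tau)$. Given features $\psi(s)\in\mathbb R^d$, the policy and objective are
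$$\pi_\xi(\cdot\mid s)=N(\xi^\top\psi(s),1),\qquad L(\xi)=\mathbb E_{\tau\sim\pi_\xi}R(\tau),\qquad \xi\in\mathbb R^d .$$
Any other fixed variance reduces to this case by rescaling. The initial parameter is $0$.

### 2.2 REINFORCE Estimator

Write $\psi_h=\psi(s_h)$. The score and the importance weight are
$$S(\xi;\tau)=\sum_{h=1}^H(a_h-\xi^\top\psi_h)\psi_h,\qquad w(\tau\mid\xi',\xi)=\prod_{h=1}^H\frac{\pi_{\xi'}(a_h\mid s_h)}{\pi_\xi(a_h\mid s_h)} .$$
The estimator $D(\xi;\tau)=R(\tau)S(\xi;\tau)$ is unbiased for $\nabla L(\xi)$, and $\nabla^2L=\mathbb E[R(SS^\top-\sum_h\psi_h\psi_h^\top)]$. The score is a martingale, so $\mathbb E[SS^\top]=\mathbb E\sum_h\psi_h\psi_h^\top$. Under Assumption 1 below, this gives
$$\|\nabla L\|\le\sqrt H,\qquad\|\nabla^2L\|\le H.\tag{1}$$

## 3 Annealed STORM-PG Algorithm

The cost of STORM-PG is proportional to the initial optimality gap. Our first phase reduces that gap for a slightly penalized objective, using exploration noise that shrinks geometrically.

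Set $\Delta=\min\{1,\epsilon d^{1/(3-H)}\}$ if $H\le2$, and $\Delta=1$ otherwise. Let
$$K=\lceil\log_2(1/\Delta)\rceil,\qquad\kappa=\frac{\epsilon}{4(K+1)},\qquad\delta_k=2^{-k},\qquad r_k=1+\frac{\delta_k}{\kappa}.$$
Given anchors $\bar\xi_0=0,\bar\xi_1,\dots$, define
$$\Pi_k(\xi)=\kappa\sum_{i=0}^k\Big(\sqrt{1+\|\xi-\bar\xi_i\|^2}-1\Big),\qquad G_k=L-\Pi_k .$$
The remaining parameters are
$$n_k=\Big\lceil C(3r_k)^H\delta_k^{-2}\,d\ln\frac{Cr_k}{\delta_k}\Big\rceil,\quad p=\Big\lceil C\ln\frac{2H}\epsilon\Big\rceil,\quad\alpha=\frac{\epsilon^2}{Hp^{10}},\quad\eta=\frac\alpha{\sqrt H},\quad T=\Big\lceil\frac{4\Delta}{\eta\epsilon}\Big\rceil+1 .$$

**Algorithm 1 (Annealed STORM-PG).**

*Phase I.* For $k=0,\dots,K-1$:

1. Collect $n_k$ trajectories with actions $a_h\sim N(\bar\xi_k^\top\psi_h,\,1+r_k^2)$.
2. Estimate $G_k$ by importance sampling at $\bar\xi_k$ and on a smallest $(\delta_k/16)$-net of the ball of radius $r_k$ around $\bar\xi_k$.
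3. If the best estimate exceeds the one at $\bar\xi_k$ by more than $\delta_k/8$, let $\bar\xi_{k+1}$ be its location. Otherwise set $\bar\xi_{k+1}=\bar\xi_k$.

*Phase II.* Set $\xi_0=\bar\xi_K$, and let $g_0$ be the average of $D(\xi_0;\tau)$ over $\lceil1/\alpha\rceil$ trajectories. For $t=0,\dots,T-1$:

1. Put $\hat g=g_t-\nabla\Pi_K(\xi_t)$. If $\|\hat g\|\le\epsilon/2$, return $\xi_t$.
2. Set $\xi_{t+1}=\xi_t+\eta\hat g/\|\hat g\|$, sample $\tau\sim\pi_{\xi_{t+1}}$, and update
$$g_{t+1}=D(\xi_{t+1};\tau)+(1-\alpha)\big[g_t-w(\tau\mid\xi_t,\xi_{t+1})D(\xi_t;\tau)\big].$$

If the loop finishes, return $\xi_T$.

For $H\ge3$ the first phase is empty, and the algorithm is STORM-PG with normalized steps and a small penalty.

## 4 Definitions and Assumptions

**Assumption 1 (Boundedness).** Every return lies in $[0,1]$, and $\|\psi(s)\|\le1$ for every state.

A *learner* knows $\psi$, $H$ and $\epsilon$. It observes all states and rewards. Each action, and the final output, may be any randomized function of its observations.

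**Definition 2 (Accurate solution).** A parameter $\xi$ is *$\epsilon$-stationary* if $\|\nabla L(\xi)\|\le\epsilon$. It is *$\epsilon$-accurate* if also $L(\xi)\ge L(0)$. Let $n^*(\epsilon,d,H)$ be the least number of episodes with which some learner finds an $\epsilon$-accurate parameter with probability at least $9/10$ on every instance satisfying Assumption 1.

The second condition rules out escapes to worthless flat regions, such as those created by saturating an actuator. Our lower bound needs only a much weaker version of it, and none at all for longer horizons.

## 5 Complexity Analysis

An informal calculation explains the exponents. Following a slope $\epsilon$ for a distance $r$ costs $r/\epsilon^2$ trajectories. Alternatively, one can search the ball of radius $r$ for a gain of $\epsilon r$. The importance weights then have size $r^H$, so the search costs $dr^H/(\epsilon r)^2$. Searching is cheaper when $r^{3-H}>d$, which never happens for $H\ge3$.

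### 5.1 Analysis of the Algorithm

**Lemma 3.** Phase I uses $\tilde O(\Delta\epsilon^{-3})$ trajectories. With probability at least $0.95$, we have $G_K(\bar\xi_K)\ge L(0)$ and $\sup G_K-G_K(\bar\xi_K)\le\Delta$.

**Lemma 4.** With probability at least $0.95$, we have $\|g_t-\nabla L(\xi_t)\|\le\epsilon/8$ throughout Phase II.

### 5.2 A Landscape with Hidden Keys

For the lower bounds, let $\lambda$ exceed a large constant and put $H_0=\min\{H,3\}$. Fix an accuracy $\bar\epsilon\in[e^{-\lambda},e^{-\lambda/3}]$ and an integer $J\ge1$ with
$$2^J\le\lambda^{-C_1}/\bar\epsilon .\tag{2}$$
The constant $C_1$ will be taken large. The powers of $\lambda$ hidden in the construction do not depend on it.

**The tree.** The root is a *main* node of level $J$. Each main node of level $j\ge1$ has ten children of level $j-1$. The first and sixth are main, and the others are childless. The $2^J$ main nodes of level $0$ are called *checkpoints*.

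Number the nodes $1,\dots,N$ in preorder. For a node $u$, let $j(u)$ be its level and $\mathcal A(u)$ its set of ancestors, including $u$ and excluding the root. Let $u^+$ be the first node after the subtree of $u$, with $1^+=N^+=N+1$. The *targets* of $u$ are
$$\mathcal D(u)=\big(\{u+1\}\cup\{\nu:\nu^+\in\{u-1,u\}\}\big)\cap\{2,\dots,N\}.$$
Consecutive nodes differ in level by at most one, and $j(\nu^+)-j(\nu)\in\{0,1\}$ whenever $\nu^+\le N$. Each node has between one and five targets. Their levels are within two of its own, and none is its ancestor.

**Registers and keys.** Put $k_j=\lambda^22^{(3-H_0)j}$ and $b_j=2\lambda^22^j$. The parameter $\xi=(\theta,z)$ consists of a scalar *clock* $\theta$ and five *registers* for each level $j<J$. A register of level $j$ is a block $z_q=(y_q,v_q)\in\mathbb R^{H_0}\times\mathbb R^{k_j}$. The total dimension is
$$d_0=O\big(\lambda^32^{(3-H_0)J}\big).\tag{3}$$

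A node of level $j$ that is an $i$-th child uses register $q=(j,i\bmod5)$. It has a *position key* $y_u^*$, uniform on $[0,2^j]^{H_0}$, and a *phase key* $v_u^*$, uniform on $\{\pm\lambda\}^{k_j}$. All keys are independent, and $\|(y_u^*,v_u^*)\|\le b_j$. Define
$$\rho_u^2=\|y_q-y_u^*\|^2+\frac{\|v_q-v_u^*\|^2}{k_j},\qquad\Gamma_u=\prod_{\nu\in\mathcal A(u)}e^{-\rho_\nu^2/2}.$$

**The clock.** Let $\ell_u=\lambda^9b_{j(u)}$ and $\theta_u=\sum_{\nu\le u}\ell_\nu$, with $\theta_0=0$. Fix two smooth functions with values in $[0,1]$:

- $\phi$ is nondecreasing, equals $0$ below $-\frac1{16}$ and $1$ above $\frac{17}{16}$, and has $\phi'>0$ on $[0,1]$;
- $\chi$ equals $1$ on $[-\frac1{16},\frac{17}{16}]$ and is supported in $[-\frac18,\frac98]$.

We take $\phi'$ and $\chi$ to be multiples of indicators convolved with a rescaled standard bump function. Their Fourier transforms are then $O(e^{-c_0\sqrt{|\varpi|}})$ at frequency $\varpi$.

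Put $\phi_u(\theta)=\phi((\theta-\theta_{u-1})/\ell_u)$, define $\chi_u$ likewise, and let $\phi_{N+1}(\theta)=\phi_N(\theta-2\ell_N)$. Then $\phi_1\ge\dots\ge\phi_{N+1}$. With $C_0=10/\min_{[0,1]}\phi'$, set $M_1=C_0\theta_1$ and $M_u=C_0(\theta_u-\theta_{\mathrm{parent}(u)})$. Telescoping along the path from $u-1$ up to the parent of $u$ gives
$$M_u-\sum_{\nu^+=u}M_\nu=C_0\ell_u.\tag{4}$$
Also $\ell_u\le M_u=O(\lambda\ell_u)$, because a subtree of level $j$ has $O(2^{j-i})$ nodes of level $i$.

**The function.** With $\Sigma=\{1,2,4,\dots,2^{4\lambda}\}$, define
$$F=\sum_{u=1}^N\Gamma_u\Big[M_u(\phi_u-\phi_{u^+})+\lambda^7b_{j(u)}\,\chi_u\sum_{\nu\in\mathcal D(u)}\sum_{\sigma\in\Sigma}e^{-\rho_\nu^2/(2\sigma^2)}\Big].\tag{5}$$
Expanding the $u$-th summand gives the *terms of $u$*. Its *height term* rewards holding the keys of $\mathcal A(u)$. Its *guide terms* pull other registers toward the keys of the targets. The coefficients of all terms in a subtree of level $j$ sum to $\tilde O(2^j)$.

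The next lemma says that, under mild confinement, every stationary point reveals the last key.

**Lemma 5.** Let $V$ be differentiable and satisfy the following at $\xi=(\theta,z)$.

- **(V1)** For each register $q$ of level $j$ and each $\|x\|\le b_j$, the product $\langle\nabla_{z_q}V,x-z_q\rangle$ is at least $-\|x-z_q\|$. It is at least $3\|x-z_q\|$ if $\|z_q\|\ge\lambda b_j$.
- **(V2)** We have $\partial_\theta V\ge3$ if $\theta\le0$, $\partial_\theta V\ge-5$ if $\theta\le\theta_N$, and $\partial_\theta V\le-3$ if $\theta\ge\theta_1$.

If $\|\nabla(F+V)(\xi)\|\le2$, then $\rho_N\le1$.

### 5.3 Realizing the Landscape by Rewards

Each term of a node $u$ has the form
$$M\,P\Big(\frac{\theta-\theta_u}{\ell_u}\Big)\exp\Big(-\sum_\nu\frac{\rho_\nu^2}{2\sigma_\nu^2}\Big),$$
where the nodes $\nu$ use distinct registers (see Appendix A.3). The profile $P$ is supported in $[-O(\lambda),O(\lambda)]$. After decreasing $c_0$, its Fourier transform is $O(\lambda e^{-c_0\sqrt{|\varpi|}})$.

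The *type* of a term records $j(u)$, the registers used, and their widths $\sigma$. All main nodes of a level share a register, so there are only $Q_0=\tilde O(1)$ types. For each type, draw vectors $\omega_1,\dots,\omega_{H_0}\in\mathbb R^{d_0}$ with independent entries as follows.

- For each used register $q$, the $h$-th entry of $\omega_h$ in the block $y_q$ is $N(0,\sigma^{-2})$.
- For each used register $q$ of level $j$, the block of $\omega_1$ at $v_q$ is $N(0,I/(\sigma^2k_j))$.
- The clock entry of $\omega_1$ is $\varpi/\ell_u$, where $\varpi$ has density proportional to $e^{-c_0\sqrt{|\varpi|}}$.
- All other entries are zero.

Let $x\in\mathbb R^{d_0}$ contain $\theta_u$ and the keys of the term, with zeros elsewhere. Let $x^\circ$ be $x$ with the phase keys replaced by zero. By Fourier inversion, the term equals
$$M\prod_{h=1}^{H_0}\Phi_h(\xi),\qquad\Phi_h(\xi)=\mathbb E\big[\beta_he^{i\omega_h^\top(\xi-x)}\big],$$
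where $\beta_1=\beta_1(\varpi)$ is $O(\lambda)$ and $\beta_h=1$ for $h>1$.

Let $W(s)=\mathbb P(|s+\lambda Z|\le\lambda^7)$. The *signal* of the term at actions $a\in\mathbb R^{H_0}$ is
$$M\prod_{h=1}^{H_0}\sqrt e\;\mathrm{Re}\big(\beta_he^{i(a_h-\omega_h^\top x)}\big)\,W(a_h-\omega_h^\top x^\circ).\tag{6}$$
The position keys determine where the signal lies in action space. The phase keys affect only its phase.

**Lemma 6.** If the $a_h\sim N(\omega_h^\top\xi,1)$ are conditionally independent, the mean of (6) and its gradient differ negligibly from the term and its gradient, uniformly in $\xi$.

Put $Q=Q_0+5J+1$ and consider the following *experiment*. In each round the learner sees a uniformly random type and its vectors $\omega_h$. It chooses $a\in\mathbb R^{H_0}$ and observes
$$Y\sim\mathrm{Bernoulli}\Big(\tfrac12+\sum_uf_u\Big).$$
Here $f_u$ is $10Q\bar\epsilon$ times the sum of the signals of the terms of $u$ that have this type. By (2), the mean lies in $[\frac14,\frac34]$.

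**Lemma 7.** There is an integer $m=\tilde\Omega(\bar\epsilon^{-2})$ with the following property. A learner that uses fewer than $2^{J-1}m$ rounds outputs a point with $\rho_N\le1$ with probability at most $1/10$.

### 5.4 Main Results

**Theorem 8.** Suppose $H/\epsilon\ge C$ and $d\ge\lambda^4$. Then
$$n^*(\epsilon,d,H)=\begin{cases}\tilde\Theta(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\}),&H=1,\\ \tilde\Theta(\min\{d\,\epsilon^{-2},\epsilon^{-3}\}),&H=2,\\ \tilde\Theta(H^{3/2}\epsilon^{-3}),&H\ge3.\end{cases}$$
Algorithm 1 attains the upper bounds for every $d$. The lower bounds hold even if the transitions are known and the condition $L(\xi)\ge L(0)$ is relaxed to $L(\xi)\ge L(0)-\frac12$.

**Theorem 9.** Suppose in addition that $H\ge\lambda^4$. Finding any $\epsilon$-stationary point in $\mathbb R^d$ with probability at least $1/2$ requires $\tilde\Omega(H^{3/2}\epsilon^{-3})$ trajectories.

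**Corollary 10.** Consider discounted MDPs with per-step rewards in $[0,1]$ and $\|\psi\|\le1$. Suppose that $d$ and $(1-\gamma)^{-1}$ are at least $C\ln^4\frac{2}{(1-\gamma)\epsilon}$. Then the trajectory complexity of finding an $\epsilon$-stationary Gaussian policy is $\tilde\Theta((1-\gamma)^{-9/2}\epsilon^{-3})$.

**Remark 11.** By Markov's inequality, the last two lower bounds also apply to the criterion $\mathbb E\|\nabla L\|^2\le\epsilon^2$. The Gaussian bound $O((1-\gamma)^{-4}\epsilon^{-3})$ quoted by Yuan et al. (2020), who treat the initial gap as a constant, therefore cannot hold uniformly over MDPs with bounded rewards.

## 6 Proof of Main Results

### 6.1 Proof of Theorem 8

**Upper bound.** Work on the events of Lemmas 3 and 4. By (1), $G_K$ is $2H$-smooth. Each step of Phase II therefore increases $G_K$ by at least
$$\eta(\epsilon/2-\epsilon/8)-H\eta^2\ge\eta\epsilon/4 .$$
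The initial gap is at most $\Delta$, so the stopping rule is met before $T$ steps are taken. Since $\|\nabla\Pi_K\|\le\epsilon/4$, the output $\xi$ satisfies
$$\|\nabla L(\xi)\|\le\tfrac\epsilon2+\tfrac\epsilon8+\tfrac\epsilon4\le\epsilon,\qquad L(\xi)\ge G_K(\xi)\ge L(0).$$
The total cost is $\tilde O(\Delta H^{3/2}\epsilon^{-3})$, as claimed.

**Lower bound.** We first build an instance with $H_0$ steps, features of norm at most $\lambda^5$, and accuracy $\bar\epsilon$. Let $\bar r$ be $\lambda$ times the sum of $\theta_N$ and all coefficients in (5). Then $\bar r=\tilde O(2^J)$.

The initial state announces a channel and its random feature vectors. Later states only add a record of the actions, and the reward is paid at the end.

With probability $0.9$ we use the *outer channel*. Its first feature is $N(0,I/\bar r^2)$, and its reward is $\mathbf 1\{|a_1|\le\lambda\}$. Otherwise we choose uniformly among the following $Q$ channels, whose rewards are Bernoulli.

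1. For each type, a round of the experiment, with features $\omega_h$.
2. For each register $q$ of level $j$, a channel whose first feature is $N(0,I/b_j^2)$ on that register. Its mean reward is
$$\tfrac12-10Q\bar\epsilon\cdot10\min\{b_j(|a_1|-\lambda)_+,\ \lambda^3\bar r\}.$$
3. A channel whose first feature is the clock's unit vector. Its mean reward is
$$\tfrac12-10Q\bar\epsilon\cdot4\min\{|a_1-\theta_1/2|,\ \lambda^3\bar r\}.$$

Unspecified features are zero. All means are valid by (2). A vector of norm above $\lambda^5$ is still announced, but the corresponding feature is set to zero. This event has negligible probability, so by Cauchy–Schwarz it changes $L$ and $\nabla L$ negligibly.

By Lemma 6, up to negligible errors in value and gradient,
$$L(\xi)=0.9\,\mathbb P\Big(|Z|\sqrt{1+\|\xi\|^2/\bar r^2}\le\lambda\Big)+0.05+\bar\epsilon\,(F+V)(\xi),\tag{7}$$
where $V$ comes from items 2 and 3.

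We check (V1) and (V2) on $\|\xi\|\le\lambda^2\bar r$. The contribution of register $q$ is a nonincreasing function of $\|z_q\|$, with negligible slope when $\|z_q\|\le b_j$. When $\|z_q\|\ge\lambda b_j$, its slope has magnitude at least
$$(10-o(1))\,\mathbb E\big[|Z|\,\mathbf 1\{1\le|Z|\le2\}\big]>3.5 .$$
This gives (V1). The clock contribution is a smoothed tent with slopes $\pm4$, which gives (V2).

Suppose now that $\|\nabla L(\xi)\|\le\bar\epsilon$ and $L(\xi)\ge L(0)-\frac12$. There are three cases.

- If $\|\xi\|>\lambda^2\bar r$, then $L(\xi)\le0.1+o(1)$, while $L(0)\ge0.9-o(1)$. This is impossible.
- If $\bar r<\|\xi\|\le\lambda^2\bar r$, then some $\|z_q\|\ge\lambda b_j$ or $|\theta|>2\theta_N$. In the first case move $z_q$ toward its live key (Appendix A.3), and in the second move $\theta$ toward zero. Neither $F$ nor the first term of (7) decreases, and $V$ increases at rate at least $3$. This is also impossible.
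- If $\|\xi\|\le\bar r$, the first term of (7) has negligible gradient. Lemma 5 gives $\rho_N\le1$.

Only the rewards in item 1 depend on the keys. By Lemma 7, any learner needs $\tilde\Omega(2^J\bar\epsilon^{-2})$ episodes on some choice of keys.

To meet Assumption 1, divide the features by $\lambda^5$ and repeat each step $b=\lfloor H/H_0\rfloor$ times. Pass the sum of these $b$ actions, divided by $\sqrt b$, to the instance above, and pad with idle steps. The new objective is $L(\sqrt b\,\xi/\lambda^5)$, and each new episode can be simulated by one old episode. Accuracy $\epsilon$ corresponds to $\bar\epsilon=\lambda^5\epsilon/\sqrt b$, which lies in the required range.

Finally, take the largest $J$ that satisfies (2) and $d_0\le d$, and give the unused coordinates zero features. By (3),
$$2^J=\tilde\Omega\big(\min\{1/\bar\epsilon,\ d^{1/(3-H)}\}\big)\ \text{ if }H\le2,\qquad 2^J=\tilde\Omega(1/\bar\epsilon)\ \text{ if }H\ge3.$$
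The theorem follows. ∎

### 6.2 Proof of Theorem 9

We replace the outer channel by a periodic background, and place a copy of the landscape in each of its flat regions.

Take $H_0=3$ and $d_1=2d_0-1=O(\lambda^3)$. The first $d_1$ steps have the standard basis vectors as features, so under $\pi_\xi$ their actions form a vector $a\sim N(\xi,I)$. Write $a=8\bar r\,\mathbf n+\mathbf w$ with $\mathbf n\in\mathbb Z^{d_1}$ and $\mathbf w\in[-4\bar r,4\bar r)^{d_1}$. At least $d_0$ entries of $\mathbf n$ have the same parity. Let $I$ contain the first $d_0$ such indices, and let $s=1$ if that parity is even and $s=-1$ otherwise.

The last three steps run the experiment in the coordinates $I$, with features truncated as before. From each of these actions, the environment subtracts the inner product of its feature with $8\bar r\,\mathbf n$.

Let $\Psi$ be the even, continuous, $16\bar r$-periodic function that vanishes on $[0,\bar r]$, has slope $-\lambda d_1$ on $[\bar r,7\bar r]$, and is constant on $[7\bar r,8\bar r]$. Define
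$$\Xi(\mathbf w)=\min\{1,(3-\|\mathbf w\|_\infty/\bar r)_+\},\qquad V_0(\theta,z)=-4|\theta-\theta_1/2|-4\sum_q(\|z_q\|-2b_{j(q)})_+,$$
where $j(q)$ is the level of register $q$. The reward is Bernoulli with mean
$$\frac12+\bar\epsilon\sum_{i=1}^{d_1}\Psi(a_i)+s\,\Xi(\mathbf w)\Big(\bar\epsilon V_0(\mathbf w_I)+\frac{Q_0}{10Q}\sum_uf_u\Big).$$
By (2), this remains a probability when $\sum_uf_u$ is replaced by $Y-\frac12$. Hence one round of the experiment simulates an episode.

Now decompose the parameter itself as $\xi=8\bar r\,\mathbf n+\mathbf w$, and let an overline denote convolution with $N(0,I)$. Other cells contribute negligibly. Up to a constant and negligible errors, Lemma 6 gives
$$L(\xi)/\bar\epsilon=\sum_i\overline\Psi(\xi_i)+s\big(\overline{\Xi V_0}(\mathbf w)+\overline\Xi(\mathbf w)F(\mathbf w_I)\big).$$

Suppose that some $|\mathbf w_i|\ge1.5\bar r$. Then $|\overline\Psi'(\xi_i)|\ge\lambda d_1-1$. The $i$-th derivative of $\overline{\Xi V_0}$ is $O(d_1)$. That of $\overline\Xi F$ is $O(1/\lambda)$, because $\Xi$ has slope at most $1/\bar r$, and a Gaussian bump of any width has slope $O(1/\bar r)$ at distance $\bar r$ or more from its center. Thus $\|\nabla L(\xi)\|>\bar\epsilon$.

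Otherwise $\overline\Xi=1$ up to a negligible error. As a function of $\mathbf w_I$, the quantity $sL/\bar\epsilon$ is then $F+V$ plus a constant, where $V$ is the smoothing of $V_0+\sum_{i\in I}\Psi(\mathbf w_i)$. The smoothing of $V_0$ satisfies (V1) and (V2) with room to spare. Apart from negligible forces, the $\Psi$ terms only push coordinates of magnitude above $\bar r/2$ toward zero, so both conditions persist. By Lemma 5, $\|\nabla L(\xi)\|\le\bar\epsilon$ implies $\rho_N(\mathbf w_I)\le1$.

Every $\bar\epsilon$-stationary point therefore solves the experiment. Choose the largest $J$ allowed by (2), apply Lemma 7, and rescale as before with $b=\lfloor H/(d_1+3)\rfloor$. ∎

### 6.3 Proof of Corollary 10

For the lower bound, use Theorem 9 with $H=\lceil(1-\gamma)^{-1}\rceil$. Store the Bernoulli outcome in the state and pay it at every later step. The discounted objective is $\gamma^HL/(1-\gamma)$, and $\gamma^H\ge1/8$. So the learner must reach accuracy $8(1-\gamma)\epsilon$ for $L$.

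For the upper bound, the expected reward at step $h$ has gradient norm at most $\sqrt h$ by (1). Truncating at a horizon $\tilde O((1-\gamma)^{-1})$ thus changes the gradient by at most $\epsilon/2$. Multiply the truncated return by $1-\gamma$, and run Algorithm 1 with accuracy $(1-\gamma)\epsilon/2$. ∎

## 7 Final Remarks

For linear Gaussian policies, exploration and trajectory reuse improve on recursive momentum by more than logarithmic factors only when $H\le2$, provided the dimension is at least polylogarithmic.

Our results leave three questions open. For horizons below $\lambda^4$, the lower bound excludes stationary points that lose half of the reward range, and we do not know whether this exclusion is necessary. We do not determine the complexity in constant dimension for $H\ge3$. Finally, Phase I takes time exponential in $d$, and an efficient replacement would be valuable.

## References

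- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Barakat, A., Fatkhullin, I., He, N. (2023). Reinforcement learning with general utilities: simpler variance reduction and large state-action space. *ICML*.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*.
- Borwein, J., Preiss, D. (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the AMS*.
- Burkholder, D. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
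- Cesani, L., Papini, M., Restelli, M. (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Cutkosky, A., Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Montenegro, A., Mansutti, F., Mussi, M., Papini, M., Metelli, A. (2026). Reusing trajectories in policy gradients enables fast convergence. *ICML*. arXiv:2506.06178.
- Paczolay, G., Papini, M., Metelli, A., Harmati, I., Restelli, M. (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Papini, M., Binaghi, D., Canonaco, G., Pirotta, M., Restelli, M. (2018). Stochastic variance-reduced policy gradient. *ICML*.
- Rahimi, A., Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Shen, Z., Ribeiro, A., Hassani, H., Qian, H., Mi, C. (2019). Hessian aided policy gradient. *ICML*.
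- Vavasis, S. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*.
- Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- Xu, P., Gao, F., Gu, Q. (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
- Yuan, H., Lian, X., Liu, J., Zhou, Y. (2020). Stochastic recursive momentum for policy gradient methods. arXiv:2003.04302.
- Zhang, J., Ni, C., Yu, Z., Szepesvári, C., Wang, M. (2021). On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.

## A Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 3

The claim is immediate if $K=0$, so assume $H\le2$ and $\Delta<1$.

For $|x|\le r$ and $r\ge1$, the density ratio of $N(x,1)$ to $N(0,1+r^2)$ is at most $\sqrt{e(1+r^2)}\le3r$. Each weighted return therefore lies in $[0,(3r_k)^H]$ and has mean $L(\xi)\le1$. Its variance is at most $(3r_k)^H$. The net has at most $(48r_k/\delta_k)^d$ points, and $r_k/\delta_k\ge K+1$. By Bernstein's inequality and a union bound, with probability at least $0.95$ all estimates in all stages have error at most $\delta_k/16$. Assume this event.

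Put $G_{-1}=L$. We show by induction that
$$\sup G_{k-1}-G_{k-1}(\bar\xi_k)\le\delta_k.$$
This holds for $k=0$. The penalty added in $G_k$ vanishes at $\bar\xi_k$ and exceeds $\delta_k$ outside the ball of radius $r_k$. Hence $G_k$ attains its supremum in that ball.

The function $G_k$ is $2$-Lipschitz, so passing to the net loses at most $\delta_k/8$. Estimation and the acceptance threshold each lose at most $\delta_k/8$. The total is below $\delta_{k+1}$, which completes the induction. Since $G_K\le G_{K-1}$ with equality at $\bar\xi_K$, the final gap is at most $\delta_K\le\Delta$.

The threshold also ensures $G_{k+1}(\bar\xi_{k+1})=G_k(\bar\xi_{k+1})\ge G_k(\bar\xi_k)$, so $G_K(\bar\xi_K)\ge L(0)$.

For $k<K$ we have $\delta_k\ge\Delta\ge\kappa$. Therefore
$$n_k=\tilde O(d\,\delta_k^{H-2}\epsilon^{-H})\le\tilde O(d\,\Delta^{H-2}\epsilon^{-H})=\tilde O(\Delta\epsilon^{-3}).\qquad∎$$

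### A.2 Proof of Lemma 4

For $p\ge2$ and Hilbert-space martingale differences $X_i$, the inequality of Burkholder (1988), followed by Minkowski's inequality, gives
$$\Big\|\sum_iX_i\Big\|_p\le(p-1)\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}.\tag{8}$$
For the analysis, continue the recursion with steps of length zero after it stops.

Condition on the past. Write $\delta=\xi_{t+1}-\xi_t$ and $S=S(\xi_{t+1};\tau)$. By (8), $\|S\|_{3p}=O(p^{3/2}\sqrt H)$. Also
$$\ln w=-\delta^\top S-\tfrac12\sum_h(\delta^\top\psi_h)^2,\qquad\|S(\xi_t;\tau)-S\|\le\eta H .$$
The Gaussian moment generating function gives $\mathbb Ew^{3p}\le\exp(9p^2\eta^2H/2)=O(1)$. Using $|w-1|\le(1+w)|\ln w|$ and Hölder's inequality, we obtain
$$\|D(\xi_{t+1};\tau)-wD(\xi_t;\tau)\|_p=O(p^3\eta H).$$

The error $e_t=g_t-\nabla L(\xi_t)$ thus obeys $e_{t+1}=(1-\alpha)e_t+X_{t+1}$, where the $X_t$ are martingale differences with
$$\|X_t\|_p=O\big(p^3(\alpha\sqrt H+\eta H)\big)=O(p^3\alpha\sqrt H).$$
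Applying (8) to the unrolled recursion and to the initial batch gives $\|e_t\|_p=O(p^4\sqrt{\alpha H})=O(\epsilon/p)$. For large $C$, Markov's inequality yields $\mathbb P(\|e_t\|>\epsilon/8)\le e^{-p}$, and $(T+1)e^{-p}\le0.05$. ∎

### A.3 Proof of Lemma 5

**Live keys.** For $\nu<N$, terms containing $\rho_\nu$ are nonzero only between the start of the support of $\chi_{\nu-1}$ and the end of that of $\chi_{\min\{\nu^++1,N\}}$. The next node using the same register has index at least $\nu^++4$. Nonconsecutive $\chi_u$ have disjoint supports. So at each clock value at most one key matters for each register. Call it the register's *live key*, and use zero if there is none.

Moving $z_q$ toward its live key $x$ decreases no term of $F$. By (V1) and the gradient bound, $\|z_q\|<\lambda b_j$ and
$$\langle\nabla_{z_q}F,\,x-z_q\rangle\le3\|x-z_q\|\le6\lambda b_j .\tag{9}$$
A term with factor $e^{-\rho_\nu^2/(2\sigma^2)}$ contributes its value times $\rho_\nu^2/\sigma^2$ to the left side.

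**The clock derivative.** Call $u$ *current* if $\theta\in[\theta_{u-1}-\ell_u/16,\ \theta_u+\ell_u/16]$. At most two nodes are current, and they are consecutive. The guide terms contribute $O(1/\lambda)$ to the clock derivative, so
$$\partial_\theta F=\sum_{u\text{ current}}\phi_u'\Big(M_u\Gamma_u-\sum_{\nu^+=u}M_\nu\Gamma_\nu\Big)-\phi_{N+1}'(M_1+M_N\Gamma_N)+O(1/\lambda).\tag{10}$$
Here $\phi_u'M_u=O(\lambda)$. If $\theta\le0$, then $\partial_\theta F\ge-O(1/\lambda)$, and (V2) contradicts the gradient bound. So $\theta>0$.

*Case 1: every current node has $\Gamma_u\le\lambda^{-2}$.* The root has $\Gamma_1=1$, so it is not current and $\theta>\theta_1$. By (10) and (V2), $\partial_\theta(F+V)\le-3+O(1/\lambda)$. This is a contradiction.

*Case 2: some current $u$ has $\Gamma_u>\lambda^{-2}$.* We claim that
$$\rho_\nu^2=O(\lambda^{-4})\qquad\text{for all }\nu\in\mathcal A(u)\cup\mathcal D(u).$$

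- Let $\nu\in\mathcal D(u)$. Since $\rho_\nu\le2\lambda b_J\le2^{4\lambda}$, we can take the smallest $\sigma\in\Sigma$ with $\sigma\ge\rho_\nu$. That guide term contributes $\Omega(\lambda^5b_{j(u)}\min\{\rho_\nu^2,1\})$ to (9), which proves the claim.
- Let $\nu\in\mathcal A(u)$ with $j(\nu)\le j(u)+1$. By the previous item, some guide term of $u$ has value $\Omega(\lambda^5b_{j(u)})$. It contains the factor $e^{-\rho_\nu^2/2}$, so (9) applies again.
- Let $\nu\in\mathcal A(u)$ with $j(\nu)\ge j(u)+2$. Neither $\nu$ nor $\nu^+$ is current, and $\nu<u<\nu^+$. The height term of $\nu$ therefore equals $M_\nu\Gamma_\nu\ge\lambda^7b_{j(\nu)}$, and (9) applies.

Every $\Gamma$ in the sum in (10) involves only nodes of $\mathcal A(u)\cup\mathcal D(u)$, so it equals $1-O(\lambda^{-3})$. If $\theta\le\theta_N$, then (4) gives $\partial_\theta F\ge10-O(1/\lambda)$, and (V2) again yields a contradiction. Thus $\theta>\theta_N$. The current node is $N$, and $\rho_N\le1$. ∎

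### A.4 Proof of Lemma 6

The factors of (6) are independent, so it suffices to treat one of them. Put $\zeta=\xi-x^\circ$ and
$$U(t)=\sqrt e\;\mathbb E\big[e^{i(t+Z)}W(t+Z)\big].$$
The mean of the factor is
$$\mathrm{Re}\,\mathbb E\big[\beta_he^{i\omega_h^\top(x^\circ-x)}U(\omega_h^\top\zeta)\big].\tag{11}$$

Let $|\zeta|_h^2$ be the variance of the Gaussian part of $\omega_h^\top\zeta$, plus $(\theta-\theta_u)^2/\ell_u^2$ if $h=1$. Then $|x-x^\circ|_h=O(\lambda^{3/2})$. Consequently $\Phi_h(x^\circ+\zeta)$ and its gradient are negligible when $|\zeta|_h\ge\lambda^2$. They are bounded everywhere.

Suppose $|\zeta|_h\le2\lambda^2$. Outside an event of negligible probability, $|\varpi|\le\lambda^4$ and $|\omega_h^\top\zeta|\le4\lambda^6$. On that range, $U(t)$ and $U'(t)$ differ negligibly from $e^{it}$ and $ie^{it}$. They are bounded everywhere, and $\mathbb E\|\omega_h\|^2=O(\lambda)$. By Cauchy–Schwarz, (11) and its gradient differ negligibly from $\Phi_h$ and its gradient.

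Suppose instead $|\zeta|_h>2\lambda^2$. The window $W$ is an indicator convolved with $N(0,\lambda^2)$. Hence
$$U(t)=\int e^{ist}\hat U(s)\,ds,\qquad|\hat U(s)|\le\lambda^7e^{-\lambda^2(s-1)^2/2}.$$
So (11) equals $\mathrm{Re}\int\hat U(s)\,\Phi_h(x^\circ+s\zeta)\,ds$. For $|s-1|\le\frac12$, the factor $\Phi_h(x^\circ+s\zeta)$ and its gradient are negligible. Over the remaining $s$, the integral of $(1+|s|)|\hat U(s)|$ is negligible. Thus (11), $\Phi_h(\xi)$ and their gradients are all negligible. ∎

### A.5 Proof of Lemma 7

We show that a subtree stays invisible until the learner has collected enough of its signal, and that a learner who cannot see it rarely collects that much.

Fix the learner's random seed. We will choose $m\le\bar\epsilon^{-2}$, so there are at most $e^{3\lambda}$ rounds.

Let $A_u(t)\ge|f_u|$ be the bound for round $t$ obtained by replacing each real part in (6) by $\sup|\beta_h|$. It involves no phase key, and only position keys of nodes up to $u+1$. By (2), $\sum_uA_u(t)\le\frac14$. So all Bernoulli means stay in $[\frac14,\frac34]$ when signals are deleted.

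Let $\bar A_\nu$ be the sum of $A_u$ over the subtree of $\nu$. Define the *energy* and *budget* of a non-root node by
$$E_\nu(t)=\sum_{t'\le t}\bar A_\nu(t')^2,\qquad B_\nu=k_{j(\nu)}/\lambda^3 .$$

For a checkpoint $c$, the nodes $u\ge c$ form $O(\lambda)$ disjoint subtrees. Their set of roots $\mathcal R_c$ consists of $c$ and the later siblings of the nodes in $\mathcal A(c)$. Let $\mathcal I_c(t)$ be the event that $E_\nu(t)\le B_\nu$ for all $\nu\in\mathcal R_c$. These events decrease with $t$.

Write $\mathbb P$ for the true law, $\mathbb P_c^\circ$ for the law with $f_c$ deleted, and $\mathbb P_c$ for the law with all $f_u$, $u\ge c$, deleted. Under $\mathbb P_c$, the keys after $c$ are independent of the transcript and of the other keys.

**Step 1: phase keys hide their subtrees.** Fix $\mu\in\mathcal R_c\setminus\{c\}$ and put $k=k_{j(\mu)}$. Work under $\mathbb P_c^\circ$, conditionally on every key except $v=v_\mu^*$.

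Only the subtree of $\mu$ and the nodes $\mu-1,\mu^+,\mu^++1$ can depend on $v$. They lie in at most four subtrees rooted in $\mathcal R_c$, of levels at most $j(\mu)+2$. Let $A$ be the sum of their bounds $A_u$. On $\mathcal I_c(t)$,
$$\sum_{t'\le t}A(t')^2=O(k/\lambda^3).$$

Let $\mathbb P_0$ delete these nodes as well, and let $\Lambda_v$ be the likelihood ratio of the first $t$ rounds with respect to $\mathbb P_0$. Shifting a Bernoulli mean $\bar p$ by $f$ multiplies the likelihood by
$$1+\frac{f\,(Y-\bar p)}{\bar p(1-\bar p)}.\tag{12}$$
The product of two such factors has conditional mean at most $e^{6A^2}$. So $\Lambda_v\Lambda_{v'}\exp(-6\sum A^2)$ is a supermartingale, and
$$\mathbb E_0\big[\Lambda_v\Lambda_{v'}\mathbf 1_{\mathcal I_c(t)}\big]\le e^{k/16}\qquad\text{for all }v,v'.\tag{13}$$

Call two keys *close* if they differ in fewer than $k/4$ entries. By Hoeffding's inequality, a uniform key is close to a fixed one with probability at most $e^{-k/8}$.

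Draw $v,v'$ independently from the posterior after $t$ rounds. Its density with respect to the prior is $\Lambda_v/\bar\Lambda$, where $\bar\Lambda$ is the prior mean of $\Lambda_v$. The event $\bar\Lambda<e^{-k/32}$ has probability at most $e^{-k/32}$. By (13),
$$\mathbb P_c^\circ\big(v,v'\text{ close},\ \mathcal I_c(t)\big)\le e^{-k/32}+e^{k/32}e^{-k/8}e^{k/16}=2e^{-k/32}.$$

In round $t+1$, either no term under $\mu$ has the drawn type, or the total signal of that subtree is $\mathrm{Re}(\Theta e^{-i\omega^\top v})$. Here $|\Theta|\le1$, the factor $\Theta$ is determined by the other keys and the current type, vectors and actions, and $\omega\sim N(0,I/k)$ is fresh. Moreover
$$\mathbb E_\omega\big|\mathbb E[e^{-i\omega^\top v}\mid\text{past}]\big|^2=\mathbb E\big[e^{-\|v-v'\|^2/(2k)}\mid\text{past}\big].$$
The integrand is at most $e^{-\lambda^2/2}$ unless $v$ and $v'$ are close. Since $k\ge\lambda^2$, the posterior mean of this subtree's signal has negligible expected absolute value on $\mathcal I_c(t)$.

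**Step 2: comparison of the laws.** Let $X\in[0,1]$ be a function of the position keys, the first $t$ rounds, and the type, vectors and actions of round $t+1$. We claim that
$$\mathbb E\big[X\mathbf 1_{\mathcal I_c(t)}\big]=O\big(\mathbb E_cX+e^{-10\lambda}\big).\tag{14}$$

Condition on all position keys and on the phase keys up to $c$. The probabilities of the next outcome under $\mathbb P_c^\circ$ and $\mathbb P_c$ differ by the posterior mean of $\sum_{u>c}f_u$. By Step 1 and Jensen's inequality, this difference is negligible in expectation while $\mathcal I_c$ holds. Coupling the two processes round by round shows that $\mathbb E_c^\circ[X\mathbf 1_{\mathcal I_c(t)}]$ exceeds $\mathbb E_cX$ only negligibly.

Next condition on all keys, and let $\Lambda$ be the likelihood ratio of $\mathbb P$ to $\mathbb P_c^\circ$. By (12) and Hoeffding's lemma, $\Lambda^\lambda\exp(-4\lambda^2E_c(t))$ is a supermartingale under $\mathbb P_c^\circ$. Since $B_c=1/\lambda$, Hölder's inequality gives
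$$\mathbb E\big[X\mathbf 1_{\mathcal I_c(t)}\big]\le e^4\big(\mathbb E_c^\circ[X\mathbf 1_{\mathcal I_c(t)}]\big)^{1-1/\lambda}.$$
Now use $x^{1-1/\lambda}\le e^{10}(x+e^{-10\lambda})$ to obtain (14).

**Step 3: hidden subtrees are rarely hit.** Let $\nu$ lie in the subtree of $\mu\in\mathcal R_c$. Under $\mathbb P_c$, conditionally on the past and the keys up to $c$, the mean of $\bar A_\nu(t)^2$ is
$$\tilde O\big(\bar\epsilon^2\,4^{j(\nu)}\,2^{-H_0j(\mu)}\big).\tag{15}$$

This is immediate if $\mu=c$. Otherwise $y_\mu^*$ is uniform and independent of the actions. For each term under $\nu$, its $h$-th coordinate enters only $\omega_h^\top x^\circ$, with a standard normal coefficient $Z_h$. We have $0\le W\le1$ and $\int W=2\lambda^7$. Whatever the actions, the average over $y_\mu^*$ of the product of the windows is therefore at most
$$\prod_{h=1}^{H_0}\min\Big\{1,\frac{2\lambda^7}{2^{j(\mu)}|Z_h|}\Big\}.$$
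Its expectation is $\tilde O(2^{-H_0j(\mu)})$. The coefficients in $\bar A_\nu$ sum to $\tilde O(\bar\epsilon\,2^{j(\nu)})$, so Cauchy–Schwarz gives (15).

**Step 4: tracking progress.** Place a marker at the first checkpoint. After each round, update it as follows.

1. If $m$ rounds have been played at its current position, move it to the next checkpoint.
2. While it is at a checkpoint $c$ for which some $\nu\in\mathcal R_c$ is over budget, the first such $\nu$ *fires*. The marker then moves to the first checkpoint after the subtree of $\nu$.

The process ends when no checkpoint remains. If round $t+1$ is played at $c$, then $\mathcal I_c(t)$ holds.

Let $t_c$ be the arrival time at $c$ in the modified process where nodes with $\nu^+>c$ never fire. This is a stopping time determined by the transcript and the position keys up to $c$. If the real marker visits $c$, it arrives at time $t_c$, since firing any such node would have carried it past $c$.

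Fix $\nu\ge c$, and let $\mu\in\mathcal R_c$ be the root whose subtree contains it. Apply (14) to
$$X=\bar A_\nu(t+1)^2\,\mathbf 1\{t_c\le t<t_c+m\},$$
sum over $t$, and use (15). The expected energy that $\nu$ receives while the marker is at $c$ is at most
$$\tilde O\big(m\bar\epsilon^2\,4^{j(\nu)}2^{-H_0j(\mu)}\big)+O(e^{-7\lambda}).$$

A given $\mu\in\mathcal A(\nu)$ belongs to $\mathcal R_c$ for at most $2^{j(\mu)+1}$ checkpoints $c$. Summing, the expected energy that $\nu$ receives at checkpoints $c\le\nu$ is
$$\tilde O\Big(m\bar\epsilon^2\,4^{j(\nu)}\sum_{j=j(\nu)}^{J-1}2^{(1-H_0)j}\Big)=\tilde O\big(m\bar\epsilon^2\,2^{(3-H_0)j(\nu)}\big)=\tilde O(m\bar\epsilon^2B_\nu).$$
The node $\nu$ can fire only if this energy exceeds $B_\nu$. By Markov's inequality, we may choose $m=\tilde\Omega(\bar\epsilon^{-2})$ so that each node fires with probability at most $1/(400J)$.

There are $5\cdot2^{J-j}$ nodes of level $j$. A firing at that level leaves behind at most $2^{j+1}$ checkpoints, since they all lie under the node's parent. So the expected number of checkpoints left behind by firings is at most $2^J/40$. With probability at least $19/20$, it is less than $2^{J-1}$.

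On that event, fewer than $2^{J-1}m$ rounds cannot end the process. The nodes $N-1$ and $N$ belong to every $\mathcal R_c$, so both finish within budget.

**Step 5: the last key.** Only the nodes $N-1$ and $N$ depend on $v_N^*$. Put $k=k_{J-1}$. The argument for (13) bounds the second moment of the likelihood ratio by $e^{k/16}$ on the event that both are within budget. With these nodes deleted, the output is independent of $v_N^*$.

If $\rho_N\le1$, the signs of the relevant output block disagree with $v_N^*$ in at most $k/\lambda^2<k/4$ places. By Cauchy–Schwarz, the probability that this happens with both nodes within budget is at most $(e^{k/16}e^{-k/8})^{1/2}$. The total success probability is therefore at most $\frac1{20}+e^{-k/32}\le\frac1{10}$. ∎
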